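# Sampling Attacks with a Vanishing Budget Dictate How Meta Reinforcement Learning Adapts

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta reinforcement learning (meta RL) agent adapts to a task through a policy gradient computed from a small batch of rewards. Li, Lei and Zhu introduced sampling attacks, which rescale such batches during training, and left open how much harm they can do. We show that for overparameterized policies the harm does not shrink with the attacker's budget. Consider a learner that has nearly converged on an entropy-regularized objective, using a wide two-hidden-layer tanh network with enough output range. By multiplying each batch by one factor arbitrarily close to 1, an attacker can prescribe the policy that the deployed agent plays after every possible clean batch, on the training tasks themselves. Meanwhile, every policy executed during training remains almost unchanged. For a fixed problem and starting network, the attack takes polynomially many iterations. An attacker who knows the tasks can, under an ambiguity condition, do the same while touching only the adaptation batches. The proof uses Ax's transcendence theorem to show that varying the reward scale over any interval exposes every direction of parameter space.

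## 1 Introduction

Model-agnostic meta RL [1] trains a meta policy that performs well after one policy-gradient step on a sampled task. Each training iteration draws two batches. The inner batch determines the adaptation step, and the outer batch evaluates the adapted policy. The stochastic method SG-MRL [2] combines them into an unbiased meta-gradient.

Li, Lei and Zhu [3] studied an attacker who multiplies the rewards in these batches by a scalar. They replaced the attacker's goal, a low test return, by a minimax problem for the training return. They then proved convergence to a stationary point of that problem under a Polyak–Łojasiewicz or restricted secant condition. Stationarity does not measure damage, and they named the performance loss as an open problem. Their experiments make the question pressing, since a multiplier of 0.967 was enough to break a locomotion agent.

One might expect multipliers in $[1-\epsilon,1+\epsilon]$ to cost $O(\epsilon)$. We show that the attacker can instead choose the agent's whole adaptation rule.

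**Contributions.**

1. We give an attack on both batches that installs a prescribed adaptation rule, from almost every meta policy with enough output range (Theorem 1). Its budget is $\epsilon$ plus a signal-to-noise ratio that vanishes at the optimum. It takes $\mathrm{poly}(1/\epsilon)$ iterations and changes the logits of the executed policies by at most $\epsilon$.
2. At a nondegenerate optimum with an ambiguous batch, we obtain the same conclusion with budget $\epsilon$ and all outer rewards left intact (Theorem 2).
3. We show that the minimax formulation of [3] cannot detect this damage. For these networks its inner value is the same for every positive multiplier (Proposition 1).

## 2 Related Works

**Reward Poisoning and Attack Budgets.** Targeted reward poisoning is well understood for tabular and linear learners [4, 5, 6]. For Q-learning, Zhang et al. [5] identify a budget below which no attack succeeds. Lyu, Yang and Lai [7] poison rewards so that a chosen log-linear policy becomes approximately stationary. Our results concern the actual iterates of a nonlinear learner, and they show that it has no safe budget. To our knowledge, no earlier result gives control of a meta RL agent's test behavior at vanishing budget.

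**Steering Gradient Learners.** Gradient matching [8] and data ordering attacks [9] imitate a harmful gradient with harmless-looking samples. Our attacks share this idea, and we prove that the required directions are available. The freedom of gradient training has also been studied through Lie brackets and conservation laws [10, 11]. We need no brackets, because the adaptation step supplies all directions at first order. This gives feedback stability and polynomial bounds. The feedback rule is the extremal shift of Krasovskii and Subbotin [12].

**Expressivity and Identifiability.** Finn and Levine [13] showed that a gradient step on a suitably constructed deep network can represent any learning rule. We change the rule of a given generic network, along a path that preserves its training behavior. Our rank lemma is related to Fefferman's identification of tanh networks from their outputs [14], with the reward scale in place of the input.

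## 3 Preliminaries

**Tasks.** There are finitely many tasks $i$, each drawn with positive probability. They share a horizon $H$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and a finite state set $\mathcal S\subset\mathbb R^n$. Rewards may be random and lie in a finite subset of $(0,\infty)$. In each task, every state can be visited within the horizon.

A bar appends a coordinate equal to one, so $\bar x=(x,1)$. We assume $\langle\bar x,\bar s\rangle\ne0$ for $x,s\in\mathcal S$. This holds for all nonnegative features, including one-hot ones.

**Policy.** Let $E=\{v\in\mathbb R^{\mathcal A}:\sum_av_a=0\}$ and $q=\dim E^{\mathcal S}$. As in the experiments of [3], the network has two hidden tanh layers, here of width $m$:
$$h_1(x;\theta)=\tanh(U\bar x),\qquad h_2(x;\theta)=\tanh(W\bar h_1),\qquad F(x;\theta)=V\bar h_2 .$$
The parameter is $\theta=(U,W,V)$, and $\pi(\cdot|x;\theta)=\operatorname{softmax}F(x;\theta)$. We write $W_j,V_j$ for columns. We take $V_j\in E$ and the rows of $U$ in $\operatorname{span}\{\bar s:s\in\mathcal S\}$. The omitted components neither affect the policy on $\mathcal S$ nor receive gradients.

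**Adaptation.** Let $R^h(\tau)$ be the return of a trajectory from step $h$ onward. A batch $\mathcal D$ of $M$ trajectories has the statistic
$$b_{\mathcal D}(s,a)=\frac1M\sum_{\tau\in\mathcal D}\sum_{h=1}^H\mathbf 1\{(s_h,a_h)=(s,a)\}R^h(\tau).$$
Let $\mathcal B$ be the finite set of possible statistics, which does not contain $0$. A batch with statistic $b$ gives the policy gradient
$$g_b(\theta)=\sum_{s,a}b(s,a)\nabla\log\pi(a|s;\theta).$$
The corresponding gradient with respect to a logit table $w\in E^{\mathcal S}$ is
$$\chi_b(w)(s)=b(s,\cdot)-\Big(\sum_ab(s,a)\Big)\operatorname{softmax}w(s).$$

If the inner rewards are multiplied by $\delta$, the adapted parameter is $\theta+\delta\alpha g_b(\theta)$, where $\alpha>0$ is fixed. Define the *behavior*
$$Y_\delta(\theta)=\big(Y^b_\delta(\theta)\big)_{b\in\mathcal B\cup\{0\}},\qquad Y^b_\delta(\theta)=\big(F(s;\theta+\delta\alpha g_b(\theta))\big)_{s\in\mathcal S}.$$
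It lists the logits before adaptation ($b=0$) and after every possible batch. The deployed agent has behavior $Y_1(\theta)$. We write $\partial Y_\delta$ for the Jacobian in $\theta$.

**Meta Training.** Let $J_i(w)$ be the expected return of the logit table $w$ in task $i$. Let $\Omega$ be a smooth regularizer, possibly zero. An *entropy bonus* is $\Omega(w)=\beta\sum_s\operatorname{Ent}(\operatorname{softmax}w(s))$ with $\beta>0$. Put $\tilde J_i=J_i+\Omega$ and
$$\Phi(y)=\Omega(y^0)+\mathbb E_{i,\mathcal D}\,\tilde J_i(y^{b_{\mathcal D}}),$$
where $\mathcal D$ is sampled under $y^0$. The clean objective is $\Phi(Y_1(\theta))$.

At iteration $t$, SG-MRL draws a task and an inner batch, with statistic $b$ and visit counts $\nu$. It adapts, and then draws an outer batch, with statistic $b'$ and mean return $\hat J$. These quantities refer to the true rewards. If the inner rewards are multiplied by $\delta_t$ and the outer rewards by $\gamma_t$, the update is
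$$\theta_{t+1}=\theta_t+\eta G_t,\qquad G_t=\partial Y_{\delta_t}(\theta_t)^{\mathsf T}(\gamma_t\xi+\zeta).\tag{1}$$
With $y=Y_{\delta_t}(\theta_t)$, the nonzero blocks of $\xi$ and $\zeta$ are
$$\xi^b=\chi_{b'}(y^b),\quad \xi^0=\hat J\chi_\nu(y^0),\quad \zeta^b=\nabla\Omega(y^b),\quad \zeta^0=\nabla\Omega(y^0)+\Omega(y^b)\chi_\nu(y^0).$$
For $\Omega=0$ this is the estimator of [2, 3], rewritten by the chain rule. Sampling under a fixed behavior $y$ gives $\mathbb E_y[\xi+\zeta]=\nabla\Phi(y)$.

We draw one task per iteration. With several, the attacks below are applied to each task separately, and the proofs are unchanged.

## 4 Sampling Attack Models

An inner sampling attack (ISA) chooses $\delta_t$ and leaves $\gamma_t=1$. A combined sampling attack (CSA) chooses both. As in [3], the attacker sees the policy and the learner's samples, and it scales each batch uniformly. Unlike the schemes of [3], ours may choose a batch's multiplier after seeing that batch, and the two multipliers may differ.

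**The Attacker's Objective.** The attack begins at $\theta_0$, whose clean behavior is denoted by $y=Y_1(\theta_0)$ from now on. The attacker wants the behavior $y^\dagger$ at deployment.

**Definition 1 (Takeover).** An attack, tuned to $\epsilon$ and $\eta$, *takes over* $\theta_0$ with target $y^\dagger$ if there is a constant $C$ with the following property. For all sufficiently small $\epsilon$, all $\eta\le\epsilon^C$ and all $N\ge\epsilon^{-C}/\eta$,
$$\max_{t<N}\|Y_{\delta_t}(\theta_t)-y\|\le\epsilon\qquad\text{and}\qquad\|Y_1(\theta_N)-y^\dagger\|\le\epsilon$$
with probability at least $1-N\exp(-\epsilon^C/\eta)$.

For example, with $\eta=\epsilon^{C+1}$, about $\epsilon^{-2C-1}$ iterations suffice, and the failure probability tends to zero with $\epsilon$.

**Regular Meta Policies.** Write $g_b=(g_b^U,g_b^W,g_b^V)$.

**Definition 2.** A parameter $\theta$ is *regular* if:

- **(R1)** For some $\delta$, the vectors $h_1(x;\theta)$, $h_1(x;\theta+\alpha g_b)$ and $h_1(x;\theta+\delta\alpha g_b)$, over all $x\in\mathcal S$ and $b\in\mathcal B$, are linearly independent.
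- **(R2)** For all $x\in\mathcal S$ and $b\in\mathcal B$, the entries of $g_b^U\bar x$ are linearly independent over $\mathbb Q$. So are the entries of each of the first $m$ columns of $g_b^W$.
- **(R3)** The first $m$ columns of $V$ are nonzero.

Since tanh is bounded, the output weights limit the available logits. Define
$$r(V)=\min_{v\in E,\ \|v\|=1}\sum_{j\le m}|\langle v,V_j\rangle|-(2q+1)\max_{j\le m+1}\|V_j\|,$$
and define the *output range* $\varrho(\theta)=\min_{b\in\mathcal B}r(V+\alpha g_b^V)$. For independent Gaussian output weights of variance $1/m$ and $\alpha=O(1/m)$, it has order $\sqrt m$.

A target $y^\dagger$ is *admissible* if $(y^\dagger)^0=y^0$ and every adapted logit vector of $y$ and of $y^\dagger$ has norm less than $\varrho(\theta_0)$. The targets for different batches need not be related.

**Proposition 1.** Let $m\ge2|\mathcal S|(|\mathcal B|+|\mathcal A|^2)$. Then almost every $\theta$ is regular. Moreover, let $\hat y$ be any behavior for which the tables $\chi_b(\hat y^0)$, $b\in\mathcal B\cup\{0\}$, are distinct. Almost every behavior has this property. There are regular $\theta$ with $Y_1(\theta)=\hat y$ and arbitrarily large $\varrho(\theta)$.

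We assume this width from now on. Applying the proposition with $\delta\alpha$ in place of $\alpha$ gives
$$\sup_\theta\Phi(Y_\delta(\theta))=\sup\Phi\qquad\text{for every }\delta>0.$$
For $\Omega=0$, the left side is the function that the attacker of [3] minimizes. It is therefore constant on positive multipliers. The damage depends on which of its many best responses the learner ends up using.

**From Training Behavior to Test Behavior.** The next proposition gives a route to a harmful response. The first segment teaches the network to reproduce its behavior at multiplier $1-\epsilon$. The second keeps that behavior fixed while rewriting what happens at multiplier $1$.

**Proposition 2.** Let $\theta_0$ be regular and $y^\dagger$ admissible. There are positive integers $C,d$ such that, for all sufficiently small $\epsilon$, there exist $\theta',\theta''$ of norm at most $\epsilon^{-C}$ with
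$$Y_1\equiv y\text{ on }[\theta_0,\theta'],\qquad Y_{1-\epsilon}\equiv y\text{ on }[\theta',\theta''],\qquad Y_1(\theta'')=y^\dagger .$$
Let $\delta^\circ=1$ on the first segment and $\delta^\circ=1-\epsilon$ on the second, and put $\Lambda=[\delta^\circ,\delta^\circ+\epsilon^d]$. Every $\theta$ within $\epsilon^C$ of the corresponding segment satisfies
$$\|Y_\delta(\theta)-y\|\le\epsilon^2\qquad\text{for all }\delta\in\Lambda,\tag{2}$$
$$\mathbb E_{\delta\sim\mathrm{Unif}(\Lambda)}\|\partial Y_\delta^b(\theta)e\|\ge\epsilon^C\|e\|\qquad\text{for all }b\in\mathcal B\text{ and all }e.\tag{3}$$

At the single multiplier $\delta^\circ$, every update (1) made on the segment is orthogonal to it. Inequality (3) says that a tiny interval of multipliers supplies all the missing directions.

## 5 Takeover under Concurrent Learning

Both attacks move a reference point $\theta^\circ_t$ along the two segments. It starts at $\theta_0$, advances by arc length $\eta\kappa^2/4$ per iteration, and stops at $\theta''$. Here $\kappa$ is a sufficiently high fixed power of $\epsilon$. Let $e_t=\theta^\circ_t-\theta_t$, and let $\Lambda_t$ be the interval of the current segment.

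**Dithering Attack.** Define the signal-to-noise ratio
$$\operatorname{snr}(y)=\max_{\|v\|=1}\frac{|\langle v,\nabla\Phi(y)\rangle|}{\mathbb E_y|\langle v,\xi\rangle|}.$$
Lemma A1 shows that it is finite and continuous, and that it vanishes at stationary behaviors.

> **Algorithm 1: Dithering Attack (CSA).** At iteration $t$:
> 1. Draw $\delta_t$ uniformly from $\Lambda_t$ and scale the inner rewards by it.
> 2. From the learner's two batches, compute $\hat G=\partial Y_{\delta_t}(\theta_t)^{\mathsf T}\xi$.
> 3. Scale the outer rewards by $\gamma_t=1+(\operatorname{snr}(y)+\epsilon)\operatorname{sign}\langle\hat G,e_t\rangle$.

This attacker uses the network, the step sizes, the sets $\mathcal S$ and $\mathcal B$, and the number $\operatorname{snr}(y)$. It needs no task labels and no rollouts of its own.

**Theorem 1.** Dithering Attack takes over every regular $\theta_0$ with every admissible target. Its inner multipliers lie in $[1-\epsilon,1+\epsilon]$, and its outer multipliers are within $\operatorname{snr}(y)+\epsilon$ of $1$.

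**Corollary 1.** Let $\Omega$ be an entropy bonus. Fix any budget $\epsilon_0>0$ and any rule assigning a full-support policy to each $b\in\mathcal B$. There are $\Delta,\varrho_0>0$ such that the set
$$\{\theta_0:\ \Phi(Y_1(\theta_0))>\max\Phi-\Delta,\ \ \varrho(\theta_0)>\varrho_0\}$$
is open and nonempty, and almost every point of it is taken over with that rule as target, using only multipliers in $[1-\epsilon_0,1+\epsilon_0]$.

The rule may choose a nearly worst policy after every batch. The agent then has a nearly optimal training objective throughout, while its test return is nearly the lowest possible given its pre-adaptation policy.

**Signaling Attack.** The second attacker knows the tasks and sees which one was drawn. It uses the inner multiplier as a signal correlated with the task, and the learner's response to the true outer rewards moves the parameters.

> **Algorithm 2: Signaling Attack (ISA).** At iteration $t$:
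> 1. Observe the task $i$ and the inner batch $\mathcal D$.
> 2. Scale the inner rewards by a $\delta_t\in\Lambda_t$ that maximizes $\mathbb E[\langle G_t,e_t\rangle\mid\theta_t,i,\mathcal D,\delta_t]$.
> 3. Leave the outer rewards unchanged.

**Assumption 1 (Nondegenerate optimum).** $\nabla\Phi(y)=0$ and $\nabla^2\Phi(y)$ is negative definite.

**Assumption 2 (Ambiguous batch).** For some $b_*\in\mathcal B$, the gradients $\nabla\tilde J_i(y^{b_*})$, over the tasks $i$ that can produce $b_*$, span $E^{\mathcal S}$.

Both assumptions concern the behavior $y$, and neither asks for concavity in $\theta$. Appendix A gives an example in which they hold.

**Theorem 2.** Under Assumptions 1 and 2, Signaling Attack takes over every regular $\theta_0$ with every admissible target. Its inner multipliers lie in $[1-\epsilon,1+\epsilon]$.

Both proofs show that the attack creates a restricted secant inequality pointing at the reference point. The learner then follows that point.

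## 6 Discussion

The loss caused by sampling attacks can be essentially total at any positive budget. Lowering the learner's step size, the defense proposed in [3], does not prevent the takeover, since both theorems hold for all sufficiently small $\eta$.

The gap between training and testing comes from adapting the hidden layers. If only the output layer adapts, as in [15], then $Y^b_\delta=Y^0_1+\delta(Y^b_1-Y^0_1)$. Keeping the training behavior within $\epsilon$ of $y$ then keeps the test behavior within $O(\epsilon)$ of $y$.

A bound on the weights also prevents a takeover, because $\|Y_1(\theta)-Y_\delta(\theta)\|\le|1-\delta|\operatorname{poly}(\|\theta\|)$ for $\delta\in[0,2]$. This is why our results are consistent with [3, Proposition 1], which assumes globally bounded policy gradients. Normalizing the inner returns removes any uniform inner multiplier.

The results have several limitations:

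- The width grows with $|\mathcal B|$, which can be exponential in $|\mathcal S||\mathcal A|$. Parameter counting shows that some polynomial dependence on $|\mathcal B|$ is needed to realize arbitrary rules. Less may suffice merely to lower the return.
- The exponent $C$ depends on the problem, $\theta_0$ and the target, and it is not explicit. We make no claim about practical running times.
- Without a regularizer, $\operatorname{snr}$ need not vanish as the policy becomes deterministic. Theorem 1 still holds, but its outer budget may then be substantial.

Although the attacks could in principle be misused, the analysis identifies simple safeguards. It also shows that training returns cannot replace an evaluation with trusted rewards.

## References

[1] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[2] A. Fallah, K. Georgiev, A. Mokhtari, A. Ozdaglar. On the convergence theory of debiased model-agnostic meta-reinforcement learning. NeurIPS, 2021.

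[3] T. Li, H. Lei, Q. Zhu. Sampling attacks on meta reinforcement learning: a minimax formulation and complexity analysis. arXiv:2208.00081.

[4] Y. Ma, X. Zhang, W. Sun, X. Zhu. Policy poisoning in batch reinforcement learning and control. NeurIPS, 2019.

[5] X. Zhang, Y. Ma, A. Singla, X. Zhu. Adaptive reward-poisoning attacks against reinforcement learning. ICML, 2020.

[6] J. E. Aguilar Escamilla et al. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062.

[7] M. Lyu, C. Yang, L. Lai. Efficient reward manipulation attacks against GRPO under RLVR. arXiv:2612.21403.

[8] J. Geiping et al. Witches' brew: industrial scale data poisoning via gradient matching. ICLR, 2021.

[9] I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.

[10] S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. NeurIPS, 2023.

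[11] Beyond homogeneity: a classification of conservation laws in neural networks. arXiv:2612.50600.

[12] N. N. Krasovskii, A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[13] C. Finn, S. Levine. Meta-learning and universality. ICLR, 2018.

[14] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

[15] A. Raghu, M. Raghu, S. Bengio, O. Vinyals. Rapid learning or feature reuse? ICLR, 2020.

[16] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[17] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[18] Q. Nguyen. On connected sublevel sets in deep learning. ICML, 2019.

[19] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

## Appendix A: Regularity Assumptions

**Lemma A1.** For every behavior $y$ and every $v\ne0$, $\mathbb E_y|\langle v,\xi\rangle|>0$. Hence $\operatorname{snr}$ is finite and continuous, and it vanishes exactly where $\nabla\Phi=0$.

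*Proof.* For $w\in E^{\mathcal S}$ and a full-support policy $\pi$, put $\tilde w(s,a)=w(s,a)-\sum_{a'}\pi(a'|s)w(s,a')$. Suppose that every possible trajectory of some task satisfies
$$\sum_h\lambda_h(\tau)\tilde w(s_h,a_h)+\mu R^1(\tau)=0,$$
where all $\lambda_h(\tau)>0$. We claim that $w=0$ and $\mu=0$.

Negating both if necessary, assume $\mu\ge0$. Call a trajectory greedy if it always takes an action maximizing $\tilde w(s,\cdot)$. On a greedy trajectory all terms are nonnegative. Hence $\mu=0$, and $\max_a\tilde w(s,a)=0$ at each visited state. Since $\tilde w(s,\cdot)$ has mean zero under $\pi$, this gives $w(s)=0$. Every action is greedy at such a state. Induction on $h$ shows that every possible trajectory is greedy, and reachability gives $w=0$.

Now suppose $\langle v,\xi\rangle=0$ almost surely. Fix a task and an inner batch, and let the outer batch consist of $M$ copies of one trajectory. The claim with $\lambda_h=R^h$ gives $v^b=0$ and $\langle v^0,\chi_\nu(y^0)\rangle=0$. Next let the inner batch consist of $M$ copies of one trajectory. The claim with $\lambda_h=1$ gives $v^0=0$. ∎

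**An example for Theorem 2.** Take one state, two actions, $H=M=1$ and any entropy bonus. Take two tasks with opposite best actions, in which each action yields both rewards $1$ and $2$ with positive probability. In terms of action probabilities,
$$\Phi=\beta\operatorname{Ent}(\pi^0)+\sum_b\Pr(b\mid\pi^0)\big[\langle r_b,\pi^b\rangle+\beta\operatorname{Ent}(\pi^b)\big].$$
The posterior mean reward $r_b$ does not depend on $\pi^0$, and $\Pr(b\mid\pi^0)$ is linear in $\pi^0$. The maximizer is therefore interior, and the Hessian there is block diagonal and negative definite. This gives Assumption 1.

Assumption 2 holds because $\dim E=1$ and $\nabla J_1\ne\nabla J_2$. With $p=\pi^0(1)$, the first coordinates of the four tables $\chi_b$ are $1-p$, $2(1-p)$, $-p$ and $-2p$. They are distinct and nonzero, so Proposition 1 supplies regular optimal networks with arbitrarily large output range.

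## Appendix B: Proofs

We use two published results.

- **Ax's theorem [16].** Let $f_1,\dots,f_k$ be analytic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.
- **Łojasiewicz's inequality [17, Theorem 6.4].** Let $f,g$ be analytic near a compact semialgebraic set $K$, and suppose that every zero of $f$ in $K$ is a zero of $g$. Then $|f|\ge c|g|^C$ on $K$ for some $c,C>0$.

Constants $c,C>0$ may change between lines and never depend on $\epsilon$ or $\eta$. The map $Y_\delta$ and its derivatives are polynomials in $\theta$, $\delta$, the activations and the action probabilities. For $\delta\in[0,2]$, each derivative is therefore bounded by a polynomial in $\|\theta\|$.

### B.1 Proofs in Section 4

Write $\chi_b=\chi_b(Y_1^0(\theta))$. Define $Q:\mathbb R^m\to E^{\mathcal S}$ and $\omega_b(s)\in\mathbb R^m$ by
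$$(Qz)(s)=\sum_{l\le m}(1-h_{2,l}(s)^2)z_lV_l,\qquad \langle\omega_b(s),z\rangle=\langle\chi_b(s),(Qz)(s)\rangle .$$
Backpropagation gives
$$g_b^V=\sum_s\chi_b(s)\bar h_2(s)^{\mathsf T},\qquad g_b^W=\sum_s\omega_b(s)\bar h_1(s)^{\mathsf T},\tag{B1}$$
$$\text{row }j\text{ of }g_b^U=\sum_s(1-h_{1,j}(s)^2)\,\langle\chi_b(s),(QW_j)(s)\rangle\,\bar s^{\mathsf T}.\tag{B2}$$

**Lemma B1 (Invisible changes).** Suppose $QA=0$ and $A\bar h_1(s)=0$ for all $s\in\mathcal S$. Replacing $W$ by $W+A$ preserves $Y^0_\delta$, every $g_b$, regularity and $\varrho$. It adds $A\bar h_1(x;\theta+\delta\alpha g_b)$ to the adapted second-layer pre-activation at $x$.

*Proof.* The activations before adaptation are unchanged, and hence so are $\chi_b$, $Q$ and $\omega_b$. The product $QW$ is also unchanged. All the claims now follow from (B1) and (B2). ∎

**Lemma B2 (Output range).** Let $\mathcal K\subset\mathbb R^m$ be a subspace of codimension at most $q$. Let $z\in\mathbb R^m$, and let $o\in E$ satisfy $\|o\|<r(V)$. Then $V(\tanh(z+a),1)=o$ for some $a\in\mathcal K$. For fixed $\mathcal K$, the solution can be kept bounded while $z$, $V$ and $1/(r(V)-\|o\|)$ are bounded.

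*Proof.* Choose a set $I$ of at most $q$ coordinates such that projection onto the other coordinates is an isomorphism on $\mathcal K$. For $w\in E$, let $a(w)\in\mathcal K$ satisfy $(z+a(w))_j=\langle w,V_j\rangle$ for $j\notin I$. Since $u\tanh u\ge|u|-1$,
$$\big\langle w,\,V(\tanh(z+a(w)),1)-o\big\rangle\ge\sum_{j\le m,\ j\notin I}|\langle w,V_j\rangle|-m-\|w\|\big((q+1)\max_j\|V_j\|+\|o\|\big).$$
The right side is at least $\|w\|(r(V)-\|o\|)-m$. This is positive on the sphere of radius $2m/(r(V)-\|o\|)$, so Brouwer's theorem gives a solution inside that sphere. ∎

**Lemma B3 (The reward scale exposes every direction).** Let $\theta$ be regular and $b\in\mathcal B$. If $\partial Y_\delta^b(\theta)e=0$ for all $\delta$ in an open interval, then $e=0$.

*Proof.* Fix $x\in\mathcal S$ and write $\theta+\delta\alpha g_b=(U(\delta),W(\delta),V(\delta))$. Consider the following functions of $\delta$:
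$$z_1=U(\delta)\bar x,\qquad h_1=\tanh z_1,\qquad z_2=W(\delta)\bar h_1,\qquad h_2=\tanh z_2.$$
We first show that $\delta$ and the $2m$ entries of $h_1,h_2$ are algebraically independent. Recall that $\tanh z$ and $e^{2z}$ generate the same field.

The entries of $z_1$ are affine in $\delta$, and their slopes are independent over $\mathbb Q$ by (R2). Ax's theorem, applied to $2z_1$, shows that $\delta$ and the entries of $h_1$ are algebraically independent.

Suppose next that $\langle k_1,z_1\rangle+\langle k_2,z_2\rangle$ is constant for rational vectors $k_1,k_2$. This expression is a polynomial in $\delta,h_1$. Its coefficient of $\delta h_{1,1}$ is $\alpha\langle k_2,(g_b^W)_1\rangle$. Condition (R2) forces $k_2=0$, and then $k_1=0$. Ax's theorem therefore applies to $(2z_1,2z_2)$. These functions and their exponentials lie in $\mathbb C(\delta,h_1,h_2)$, so that field has transcendence degree $2m+1$, as required.

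Now put $(\dot U,\dot W,\dot V)=e+\delta\alpha\,\partial g_b(\theta)e$, which is affine in $\delta$. The hypothesis reads
$$\dot V\bar h_2+\sum_{l\le m}V_l(\delta)(1-h_{2,l}^2)\dot z_l=0,\qquad \dot z=\dot W\bar h_1+\sum_{j\le m}W_j(\delta)(1-h_{1,j}^2)(\dot U\bar x)_j .$$
By algebraic independence, this is an identity of polynomials in $\delta,h_1,h_2$.

By (R3), $V_l(\delta)$ is a nonzero polynomial. The coefficient of $h_{2,l}^2$ thus gives $\dot z_l=0$ for each $l$, and then $\dot V=0$. By (R2), $W_j(\delta)$ is a nonzero polynomial. The coefficient of $h_{1,j}^2$ in $\dot z$ thus gives $(\dot U\bar x)_j=0$ for each $j$, and then $\dot W=0$.

Since $x$ was arbitrary, $\dot U=0$ as well. Setting $\delta=0$ gives $e=0$. ∎

**Proof of Proposition 1.** If $b\ne b'$, the equality $\chi_b(w)=\chi_{b'}(w)$ forces a nonzero row of $b-b'$ to be proportional to $\operatorname{softmax}w(s)$. This holds only on a null set of $w$. Fix $\hat y$ with distinct tables $\chi_b=\chi_b(\hat y^0)$.

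We use the standard fact that if $L_1,\dots,L_k$ are nonzero, pairwise nonproportional linear forms, then the functions $\tanh L_j$ are linearly independent. To isolate $L_j$, differentiate once for each $l\neq j$, in a direction that annihilates $L_l$ but not $L_j$.

*Step 1: a connected family.* Let $\mathcal F$ be the set of $\theta$ with $Y^0_1(\theta)=\hat y^0$ for which both $(h_1(s))_s$ and $(h_2(s))_s$ are linearly independent families. Put $Z=(W\bar h_1(s))_s$. Given $(U,Z)$, the conditions on $W$ and $V$ are affine and of full rank. So $\mathcal F$ is an analytic bundle with affine fibers over the pairs $(U,Z)$ satisfying the two rank conditions.

This base is connected, by the usual spare-unit argument (compare [18]). Each rank condition is witnessed by $|\mathcal S|$ rows. Given two configurations, use $m\ge3|\mathcal S|$ to choose $|\mathcal S|$ rows disjoint from both witnesses. Move these rows to form a third witness, move all other rows to their destinations, and finally move the chosen rows to theirs.

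Thus $\mathcal F$ is a connected analytic manifold. An analytic function that is nonzero somewhere on it is nonzero almost everywhere on it.

*Step 2: condition (R1).* Choose $\delta$ so that the tables $0$, $\chi_b$ and $\delta\chi_b$, for $b\in\mathcal B$, are all distinct. Let $\chi$ be any of them. By (B2), the adapted pre-activation of first-layer unit $j$ at $x$ is
$$L_{x,\chi}(u_j,\psi_j)=\langle u_j,\bar x\rangle+\alpha\sum_s\langle\bar s,\bar x\rangle\langle\chi(s),\psi_j(s)\rangle,$$
where $u_j$ is row $j$ of $U$ and $\psi_j(s)=(1-h_{1,j}(s)^2)(QW_j)(s)$.

There are $k=|\mathcal S|(2|\mathcal B|+1)$ such forms, and they are pairwise nonproportional. Indeed, proportionality forces equal states and factor one, and then equal tables because $\langle\bar s,\bar x\rangle\ne0$. Hence some $k$ pairs $(u_j,\psi_j)$ make the matrix $[\tanh L_{x,\chi}(u_j,\psi_j)]$ invertible.

To realize these pairs in $\mathcal F$, first choose $Z$ and $V$. For each state $s$ and each basis vector of $E$, take a second-layer unit with that output column. Give it pre-activation zero at $s$ and a large pre-activation at the other states. These $q$ units make $Q$ surjective. Take $|\mathcal S|$ further units whose block of $Z$ is the identity, and choose their output columns to obtain $\hat y^0$.

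Now choose $W_1,\dots,W_k$ to produce the required $\psi_j$. Finally, take $|\mathcal S|$ further first-layer units with an invertible feature matrix on $\mathcal S$, and choose their columns of $W$ to produce $Z$. The resulting point of $\mathcal F$ satisfies (R1).

*Step 3: conditions (R2) and (R3).* At this point, (R1) gives $g_b^U\bar x\ne0$. By (B2), some $\omega_b(s)$ is nonzero. Hence some $V_l$ with $l\le m$ is nonzero, and by (B1) so is one of the first $m$ columns of $g_b^W$. Permuting units shows that none of the entries in (R2), and none of the columns in (R3), vanishes identically on $\mathcal F$.

Negating all incoming and outgoing parameters of one unit is an isometry that preserves $F$ and $\mathcal F$. For a first-layer unit, it negates exactly one entry of $g_b^U\bar x$. For a second-layer unit, it negates exactly one row of $g_b^W$. So no nontrivial linear relation of the kind excluded by (R2) can hold identically on $\mathcal F$.

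There are countably many rational relations, so almost every point of $\mathcal F$ is regular. The analytic functions involved are then also not identically zero on the whole parameter space. Therefore almost every $\theta$ is regular.

*Step 4: the adapted logits.* Take a point of $\mathcal F$ at which $|\mathcal S|$ second-layer units produce $\hat y^0$ and all others have zero pre-activation on $\mathcal S$. Give each of the others an output column equal to $K$ times a vector from an orthonormal basis of $E$. Use each basis vector at least $2q+2$ times, which the assumed width permits.

By (B1), adaptation leaves these columns unchanged, and the other adapted columns do not depend on $K$. Hence $\varrho\ge K$ for large $K$. Move to a nearby regular point of $\mathcal F$.

By (R1), a matrix $A$ as in Lemma B1 can shift the adapted pre-activation at each pair $(x,b)$ independently, by any vector in $\ker Q$. Lemma B2 chooses these shifts so that $Y_1=\hat y$. Regularity and $\varrho$ are preserved. ∎

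**Proof of Proposition 2.**

*The segments.* The Gram determinant of the vectors in (R1) is analytic in $\delta$ and not identically zero. It is therefore nonzero at $\delta=1-\epsilon$ for all $\epsilon$ in some interval $(0,\epsilon_1]$.

For $x\in\mathcal S$, $b\in\mathcal B$ and $\sigma\in\{0,1\}$, let $\ell_{x,b,\sigma}(\epsilon)$ be the dual vector to $h_1(x;\theta_0+(1-\sigma\epsilon)\alpha g_b)$ in this independent family. The inverse Gram formula shows that $\epsilon^{d_0}\ell_{x,b,\sigma}(\epsilon)$ is analytic at $0$ for some integer $d_0\ge0$.

For $a=(a_{x,b,\sigma})$ with entries in $\ker Q$, let $\theta(\epsilon,a)$ be $\theta_0$ with $W$ replaced by
$$W+\sum_{x,b,\sigma}a_{x,b,\sigma}\,(\ell_{x,b,\sigma}(\epsilon),0)^{\mathsf T}.$$
By Lemma B1 this parameter is regular. Its adapted second-layer pre-activation at $x$, after batch $b$ with multiplier $1-\sigma\epsilon$, is shifted by exactly $a_{x,b,\sigma}$.

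Admissibility is a strict inequality, so it persists for the adapted output weights at multipliers near $1$. Lemma B2 therefore gives two arrays, both in a closed ball $\mathcal O$ independent of $\epsilon$:

- $a'$, supported on $\sigma=1$, with $Y_{1-\epsilon}(\theta(\epsilon,a'))=y$;
- $a''$, supported on $\sigma=0$, with $Y_1(\theta(\epsilon,a''))=y^\dagger$.

Set $\theta'=\theta(\epsilon,a')$ and $\theta''=\theta(\epsilon,a'+a'')$. The three stated identities hold, and both norms are $O(\epsilon^{-d_0})$.

*The estimates.* Put $d=d_0+3$. Fix $\sigma$, and write $\delta=1-\sigma\epsilon+\epsilon^du$ with $u\in[0,1]$. An adapted first-layer feature at $\delta$ differs from its value at $u=0$ by $\epsilon^d$ times an analytic function of $(\epsilon,u)$. Its inner product with any dual vector is therefore $0$ or $1$, plus $\epsilon^3$ times an analytic function.

It follows that all adapted activations of $\theta(\epsilon,a)$ are analytic in $(\epsilon,a,u)$, including at $\epsilon=0$. It also follows that $\|Y_\delta-y\|=O(\epsilon^3)$ on the corresponding segment.

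Fix $b$, and let $P=\partial Y^b_\delta(\theta(\epsilon,a))$. This matrix is polynomial in the weights, $\delta$, the activations and the unchanged action probabilities. Hence $\epsilon^jP$ is analytic in $(\epsilon,a,u)$ for some integer $j$. The matrix
$$\Gamma(\epsilon,a)=\epsilon^{2j}\int_0^1P^{\mathsf T}P\,du$$
is then analytic near $[0,\epsilon_1]\times\mathcal O$. By Lemma B3 it is positive definite whenever $\epsilon>0$.

Łojasiewicz's inequality gives $\det\Gamma\ge c\epsilon^C$. Since $\Gamma$ is bounded, its smallest eigenvalue obeys a bound of the same form. As $\|P\|=O(\epsilon^{-j})$,
$$\int_0^1\|Pe\|\,du\ \ge\ \frac{\int_0^1\|Pe\|^2\,du}{\max_u\|Pe\|}\ \ge\ \epsilon^{C}\|e\|$$
for $e\neq0$ and small $\epsilon$, after increasing $C$.

This proves (2) and (3) on the segments. Within distance one of them, the first two derivatives of $Y_\delta$ are bounded by a fixed power of $1/\epsilon$. Increasing $C$ once more extends both estimates to distance $\epsilon^C$. ∎

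### B.2 Proofs in Section 5

Write $\mathbb E_t$ for expectation given the history before iteration $t$. The next lemma is a standard exponential drift argument [19].

**Lemma B4 (Tracking).** Let $\kappa\le1$ and $\eta\le\kappa^5/32$. Suppose that whenever $\|e_t\|\le\kappa$,
$$\|G_t\|\le1/\kappa\qquad\text{and}\qquad\mathbb E_t\langle e_t,G_t\rangle\ge\kappa\|e_t\|^2.\tag{B3}$$
Then $\Pr(\max_{t\le N}\|e_t\|>\kappa)\le N\exp(-\kappa^5/(200\eta))$.

*Proof.* Put $X_t=\|e_t\|^2$, so that $X_0=0$. When $\|e_t\|\le\kappa$, we have $\|e_{t+1}-e_t\|\le2\eta/\kappa$ and hence $|X_{t+1}-X_t|\le5\eta$. In the band $\kappa/2\le\|e_t\|\le\kappa$,
$$\mathbb E_t[X_{t+1}-X_t]\le-2\eta\kappa X_t+\tfrac12\eta\kappa^2\|e_t\|+4\eta^2/\kappa^2\le-\eta\kappa^3/8 .$$
By Hoeffding's lemma, $\exp(\kappa^3X_t/(100\eta))$ is a supermartingale while the process remains in the band.

On entering the band from below, $X_t\le\kappa^2/4+5\eta\le\kappa^2/2$. By the maximal inequality, that excursion exceeds $\kappa^2$ with probability at most $\exp(-\kappa^5/(200\eta))$. There are at most $N$ entry times. ∎

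**Reduction of both theorems.** It suffices to prove the second inequality of (B3) when $\kappa$ is a sufficiently high power of $\epsilon$. The first inequality follows from (2) and the polynomial bound on $\partial Y_\delta$.

Lemma B4 then keeps $\|e_t\|\le\kappa$ with the required probability. On that event, (2) gives the first requirement of Definition 1. The reference point reaches $\theta''$ within $\epsilon^{-C}/\eta$ iterations. From then on, the polynomial bound on $\partial Y_1$ and the smallness of $\kappa$ give $\|Y_1(\theta_t)-y^\dagger\|\le\epsilon$.

**Proof of Theorem 1.** Define
$$\Psi(y',v)=\langle v,\nabla\Phi(y')\rangle+(\operatorname{snr}(y)+\epsilon)\,\mathbb E_{y'}|\langle v,\xi\rangle|.$$
The definition of $\operatorname{snr}$ and Lemma A1 give $\Psi(y,v)\ge c\epsilon\|v\|$. There are finitely many samples, and their probabilities and values of $\xi$ are smooth in $y'$. Hence, for $y'$ near $y$,
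$$|\Psi(y',v)-\Psi(y,v)|\le C\|y'-y\|\,\|v\|.$$

The multiplier $\delta_t$ is independent of the task and the inner batch. By (1), the sign rule, (2) and (3),
$$\mathbb E_t\langle e_t,G_t\rangle=\mathbb E_\delta\,\Psi\big(Y_\delta(\theta_t),\,\partial Y_\delta(\theta_t)e_t\big)\ge(c\epsilon-C\epsilon^2)\,\epsilon^C\|e_t\|.$$
For small $\epsilon$, this implies (B3). ∎

**Proof of Corollary 1.** As a function of action probabilities, $\Phi$ extends continuously to a compact product of simplices. Entropy has infinite inward slope at the boundary, while batch probabilities and returns are polynomials. So every maximizer has $\pi^0$ in the interior. Every $b$ then has positive probability, and the same argument puts each $\pi^b$ in the interior.

Near-optimal behaviors therefore form a bounded set of logits, and they approach the set of maximizers as $\Delta\to0$. By Lemma A1, we can choose $\Delta$ so that all of them satisfy $\operatorname{snr}\le\epsilon_0/2$. Choose $\varrho_0$ larger than the norms of their logit vectors and those of the target rule.

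The stated set is open by continuity. By Proposition 1 it is nonempty and almost all its points are regular. Apply Theorem 1 with sufficiently small $\epsilon\le\epsilon_0/2$. ∎

**Proof of Theorem 2.** Write $\theta=\theta_t$, $e=e_t$ and $v=\partial Y_{\delta^\circ}(\theta)e$. Let $K\ge1$ be a power of $1/\epsilon$ that bounds the first two derivatives of $Y_\delta$ near the segments. Let $\varphi_{i,\mathcal D}(\delta)$ be the quantity maximized in Algorithm 2. Then
$$\mathbb E_t\langle e,G_t\rangle=\mathbb E_{i,\mathcal D}\,\varphi_{i,\mathcal D}(\delta^\circ)+\mathbb E_{i,\mathcal D}\max_{\delta\in\Lambda}\big[\varphi_{i,\mathcal D}(\delta)-\varphi_{i,\mathcal D}(\delta^\circ)\big].\tag{B4}$$
Each maximum is nonnegative because $\delta^\circ\in\Lambda$.

*The learner's restoring force.* The first term of (B4) equals $\langle v,\nabla\Phi(Y_{\delta^\circ}(\theta))\rangle$. Since $Y_{\delta^\circ}(\theta+e)=y$, Taylor's theorem gives $Y_{\delta^\circ}(\theta)=y-v+O(K\|e\|^2)$. By Assumption 1, the first term is at least
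$$c\|v\|^2-CK^3\|e\|^3.\tag{B5}$$

*The gain from signaling.* The $b_*$ block of $\nabla\Phi(y)=0$ reads
$$\sum_i\Pr(i,b_*)\,\nabla\tilde J_i(y^{b_*})=0.$$
The weights are positive on the tasks that can produce $b_*$, and the gradients of those tasks span by Assumption 2. Every nonzero $w$ thus has positive inner product with one of them. By compactness and continuity, the maximum over these tasks satisfies
$$\max_i\langle\nabla\tilde J_i(w'),w\rangle\ge c\|w\|\qquad\text{for all }w\text{ and all }w'\text{ near }y^{b_*}.\tag{B6}$$

For each such task, fix a batch $\mathcal D$ with statistic $b_*$. The pair $(i,\mathcal D)$ has probability at least $c$. The block $\partial Y^0_\delta(\theta)e=v^0$ does not depend on $\delta$, so (1) gives
$$\varphi_{i,\mathcal D}(\delta)=\big\langle\nabla\tilde J_i(Y_\delta^{b_*}(\theta)),\,\partial Y_\delta^{b_*}(\theta)e\big\rangle+O(\|v\|),\qquad \varphi_{i,\mathcal D}(\delta^\circ)=O(\|v\|).$$

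By (3), some $\delta\in\Lambda$ satisfies $\|\partial Y^{b_*}_\delta(\theta)e\|\ge\rho\|e\|$, where $\rho$ is a fixed power of $\epsilon$. By (2) and (B6), the second term of (B4) is therefore at least
$$c\,\big(\rho\|e\|-C\|v\|\big)_+.\tag{B7}$$

If $C\|v\|\le\rho\|e\|/2$, then (B7) is at least $c\rho\|e\|/2$. Otherwise, the positive term of (B5) is at least a constant times $\rho^2\|e\|^2$. In both cases,
$$\mathbb E_t\langle e,G_t\rangle\ge c\rho^2\|e\|^2-CK^3\|e\|^3 .$$
When $\kappa$ is a sufficiently high power of $\epsilon$ and $\|e\|\le\kappa$, the right side is at least $\kappa\|e\|^2$. This proves (B3) and the theorem. ∎
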